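# The weakest constraint qualification for bounded penalty parameters in an augmented Lagrangian method with analytic lower-level constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Birgin, Fernández and Martínez proved that their augmented Lagrangian method with constrained subproblems has bounded penalty parameters when the limit point has a unique multiplier and satisfies the second-order sufficient condition. We determine how far their constraint qualification can be weakened. We keep their algorithmic assumptions: the iterates converge, the safeguards are eventually inactive, and the subproblem tolerance is of smaller order than the previous KKT residual. We also assume second-order sufficiency at every multiplier. Then the penalized constraints need no qualification, and it suffices that the constraints kept in the subproblems satisfy the constant rank of the subspace component (CRSC) condition. If those constraints are analytic, CRSC is also necessary. Whenever it fails, some problem with the same subproblem constraints admits a run that satisfies all the other assumptions and has $\rho_k\ge c/(\sigma_k\log^2(1/\sigma_k))$, where $\rho_k$ is the penalty parameter and $\sigma_k$ is the KKT residual. Up to the logarithmic factor, no faster growth is possible.

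**Keywords:** nonlinear programming; augmented Lagrangian methods; penalty parameters; constraint qualifications; lower bounds

**AMS Subject Classifications:** 90C30; 90C46; 65K05

## 1. Introduction

This paper concerns the problem

$$\text{Minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad g(x)\le0,\quad x\in\Omega, \tag{1}$$

where

$$\Omega=\{x\in\mathbb R^n\mid \underline h(x)=0,\ \underline g(x)\le0\},$$

$h$ and $g$ have $m$ and $p$ components, and all the functions are continuously differentiable. The *upper-level* constraints $h,g$ enter the Powell–Hestenes–Rockafellar function

$$L_\rho(x,\lambda,\mu)=f(x)+\frac\rho2\Big(\|h(x)+\lambda/\rho\|_2^2+\|(g(x)+\mu/\rho)_+\|_2^2\Big).$$

The *lower-level* constraints $\underline h,\underline g$ are kept in the subproblems. The methods of [1,6], on which the solver Algencan is based, compute an approximate Karush–Kuhn–Tucker (KKT) point of $L_\rho$ on $\Omega$, update the multipliers, and increase $\rho$ if progress was insufficient. Large values of $\rho$ make the subproblems hard, so one wants to know when the increases stop.

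Birgin, Fernández and Martínez [6] proved that they stop if the limit of the iterates satisfies the Mangasarian–Fromovitz constraint qualification (MFCQ), has a unique multiplier, and satisfies the second-order sufficient condition (SOSC). In their experiments, the penalty parameters also stayed bounded on problems that violate much weaker constraint qualifications. They proposed looking for weaker conditions.

Several later results bear on this question. Without lower-level constraints, Fernández and Solodov [8] proved local linear convergence under SOSC alone. Izmailov, Kurennoy and Solodov [11] replaced SOSC by noncriticality of the multiplier, for equality constraints and for inequalities under strict complementarity. Both analyses start near a primal–dual solution and select the subproblem solutions by a localization condition. There are extensions to piecewise linear-quadratic composite problems [9] and, under constraint qualifications, to conic and nonconvex composite problems [7,13]. These results do not identify what degenerate nonlinear lower-level constraints must satisfy.

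For two related properties, the weakest constraint qualification is known. The cone-continuity property (CCP) is the weakest under which limits of approximate KKT points are KKT points [5]. The error bound condition is the weakest under which the method computes bounded multipliers [3]; see [2] for conditions adapted to lower-level sets.

We prove a result of this kind for the penalty parameters. The answer is the CRSC condition of Andreani, Haeser, Schuverdt and Silva [4], also studied as relaxed MFCQ in [14]. As in [6], we assume that the iterates converge, that the safeguards are eventually inactive, and that the subproblem tolerance is $o(\sigma_{k-1})$, where $\sigma_k$ is the KKT residual. The results are the following.

1. The penalty parameters are bounded if the lower-level constraints satisfy CRSC and the multipliers are noncritical, which holds if they all satisfy SOSC. No qualification involving the upper-level constraints is needed, and neither is strict complementarity or localization. This contains Theorem 3.1 of [6]. Unlike [8,11], it takes convergence of the primal iterates as a hypothesis.

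2. *Every* analytic lower-level system that violates CRSC can be completed to a problem, with SOSC at all multipliers, for which some run has $\rho_k\ge c/(\sigma_k\log^2(1/\sigma_k))$. This happens with the tolerance $\sigma_{k-1}^2$, which [6] uses to obtain quadratic convergence. The growth is maximal up to the logarithmic factor, and no other updating rule can guarantee both bounded penalty parameters and linear convergence.

3. If an analytic lower-level system satisfies CCP but not CRSC, then, after one variable is added, no positive nondecreasing tolerance function prevents divergence.

In particular, CRSC cannot be replaced by CCP, quasinormality or the error bound condition. The lower bounds are worst-case statements over the subproblem solutions that the algorithm accepts. They use the tolerance in lower-level feasibility and complementarity, and Proposition 5.1 shows that this is unavoidable.

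Section 2 recalls the algorithm and describes CRSC in local coordinates. Boundedness is proved in Section 3 and the lower bounds in Section 4. Section 5 examines the hypotheses through examples, and Section 6 contains final remarks.

*Notation.* The symbol $\|\cdot\|$ is the sup-norm. The operations $\min$, $\max$ and $(\cdot)_+$ act componentwise. The columns of $\nabla h(x)$ are the gradients $\nabla h_i(x)$, and $e_1$ is the first coordinate vector. The letter $C$ stands for positive constants that do not depend on $k$ and may change from line to line.

## 2. Algorithm and constraint qualifications

### 2.1 The algorithm

Write $G=(h,g)$, $\underline G=(\underline h,\underline g)$ and $F=(G,\underline G)$. The corresponding multipliers are $y=(\lambda,\mu)$, $z=(v,w)$ and $\pi=(y,z)$, always with $\mu\ge0$ and $w\ge0$. Let $\mathcal L(x,\pi)=f(x)+\pi^TF(x)$; its derivatives are taken with respect to $x$. Define

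$$R(x,z)=\max\{\|\underline h(x)\|,\ \|\min\{-\underline g(x),w\}\|\},$$

$$\sigma(x,\pi)=\max\{\|\nabla\mathcal L(x,\pi)\|,\ \|h(x)\|,\ \|\min\{-g(x),\mu\}\|,\ R(x,z)\}.$$

The following is Algorithm 2.1 of [6], with the smallest penalty updates that it allows.

**Algorithm 2.1.** The data are $r\in(0,1)$, $\gamma>1$, $\rho_1>0$, non-negative tolerances $\varepsilon_k\to0$, a box $Y=[\lambda_{\min},\lambda_{\max}]^m\times[0,\mu_{\max}]^p$, and $\bar y^1=(\bar\lambda^1,\bar\mu^1)\in Y$. For $k=1,2,\dots$:

*Step 1.* Find $x^k$ and $z^k$ such that

$$\|\nabla L_{\rho_k}(x^k,\bar\lambda^k,\bar\mu^k)+\nabla\underline G(x^k)z^k\|\le\varepsilon_k, \tag{2}$$

$$R(x^k,z^k)\le\varepsilon_k. \tag{3}$$

*Step 2.* Set $\lambda^{k+1}=\bar\lambda^k+\rho_kh(x^k)$ and $\mu^{k+1}=(\bar\mu^k+\rho_kg(x^k))_+$.

*Step 3.* Set $\sigma_k=\sigma(x^k,y^{k+1},z^k)$, and stop if $\sigma_k=0$.

*Step 4.* Set $\rho_{k+1}=\rho_k$ if $k=1$ or

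$$\sigma_k\le r\sigma_{k-1}. \tag{4}$$

Otherwise, set $\rho_{k+1}=\gamma\rho_k$.

*Step 5.* Choose $\bar y^{k+1}\in Y$ that agrees with $y^{k+1}$ in every component that lies within its bounds.

A *run* is an infinite sequence generated in this way. A *free run* is defined likewise, with Step 4 replaced by an arbitrary choice of $\rho_{k+1}\ge\rho_1$.

The vector in (2) equals $\nabla\mathcal L(x^k,y^{k+1},z^k)$. Let $\eta_k$ be the larger of the left-hand sides of (2) and (3). Then

$$\eta_k\le\min\{\varepsilon_k,\sigma_k\}. \tag{5}$$

### 2.2 Second-order conditions

Let $x^*$ be feasible, let the data be twice continuously differentiable near $x^*$, and let $\Lambda=\{\pi\mid\sigma(x^*,\pi)=0\}$ be the set of multipliers. The *critical cone* consists of the vectors $d$ such that $\nabla f(x^*)^Td\le0$, $\nabla F_i(x^*)^Td=0$ for the equalities, and $\nabla F_i(x^*)^Td\le0$ for the active inequalities. SOSC holds at $\pi\in\Lambda$ if $d^T\nabla^2\mathcal L(x^*,\pi)d>0$ for all nonzero $d$ in this cone.

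A multiplier $\pi\in\Lambda$ is *critical* if there are $d\ne0$ and $\omega$ such that $\nabla^2\mathcal L(x^*,\pi)d+\nabla F(x^*)\omega=0$ and

- $\nabla F_i(x^*)^Td=0$ if $i$ is an equality or $\pi_i>0$;
- $\omega_i=0$ if $F_i(x^*)<0$;
- $\min\{-\nabla F_i(x^*)^Td,\ \omega_i\}=0$ for all other $i$.

Such a vector $d$ lies in the critical cone and satisfies $d^T\nabla^2\mathcal L(x^*,\pi)d=0$. Hence SOSC implies noncriticality.

We use the following known error bound [12, Proposition 1.43]. If $\bar\pi\in\Lambda$ is noncritical, then there is $C>0$ such that

$$\|x-x^*\|+\operatorname{dist}(\pi,\Lambda)\le C\sigma(x,\pi)\quad\text{for all }(x,\pi)\text{ near }(x^*,\bar\pi). \tag{6}$$

### 2.3 The CRSC condition

This subsection involves only the lower-level constraints. Fix $x^*\in\Omega$, let $A=\{j\mid\underline g_j(x^*)=0\}$, and put

$$K(x)=\Big\{\nabla\underline h(x)v+\sum_{j\in A}w_j\nabla\underline g_j(x)\ \Big|\ v\text{ arbitrary},\ w\ge0\Big\}.$$

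CCP holds at $x^*$ if $x^k\to x^*$, $\nu^k\in K(x^k)$ and $\nu^k\to\nu$ imply $\nu\in K(x^*)$. Define

$$J_-=\{j\in A\mid-\nabla\underline g_j(x^*)\in K(x^*)\},\qquad J_+=A\setminus J_-,\qquad c=(\underline h,\underline g_{J_-}).$$

*CRSC holds at $x^*$ if the rank of $\nabla c(x)$ is constant near $x^*$.* Linear constraints satisfy CRSC. It is implied by MFCQ and by the constant positive linear dependence condition used in [1,6], and it implies CCP [4,5].

Call a coefficient vector $a$ for $c$ *admissible* if $a_j\ge0$ for $j\in J_-$, and *strictly admissible* if these inequalities are strict. Put

$$K_0(x)=\{\nabla c(x)a\mid a\text{ admissible}\}\subseteq K(x),$$

$$D=\{d\mid\nabla c(x^*)^Td=0,\ \nabla\underline g_j(x^*)^Td<0\text{ for }j\in J_+\}.$$

The next lemma is standard and does not require CRSC.

**Lemma 2.1.** *There is a strictly admissible $a^0$ with $\nabla c(x^*)a^0=0$. Moreover, $D\neq\emptyset$.*

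*Proof.* In any relation $\nabla\underline h(x^*)v+\sum_{j\in A}w_j\nabla\underline g_j(x^*)=0$ with $w\ge0$, the support of $w$ lies in $J_-$. For each $j\in J_-$ there is such a relation with $w_j>0$, and adding these relations gives $a^0$.

If $D$ were empty, Motzkin's theorem would give $\nabla c(x^*)a+\sum_{j\in J_+}w_j\nabla\underline g_j(x^*)=0$ with $0\ne w\ge0$. Adding a large multiple of $a^0$ makes $a$ admissible, which contradicts the first sentence of the proof. ∎

Choose components $c_B$ of $c$ whose gradients at $x^*$ form a basis of the range of $\nabla c(x^*)$. Let the columns of $Z$ be an orthonormal basis of the null space of $\nabla c(x^*)^T$. The map

$$x\mapsto(u,\xi)=(c_B(x),\,Z^T(x-x^*))$$

is a local diffeomorphism, and its inverse $X(u,\xi)$ satisfies $\partial_\xi X(0,0)=Z$. For a coefficient vector $a$, put $\varphi_a(u,\xi)=a^Tc(X(u,\xi))$. By the chain rule,

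$$\nabla c(x)a=\nabla c_B(x)\nabla_u\varphi_a(u,\xi)+Z\nabla_\xi\varphi_a(u,\xi).$$

The columns of $\nabla c_B(x)$ and $Z$ form a basis of $\mathbb R^n$ for $x$ near $x^*$. Therefore,

$$\text{CRSC holds at }x^*\iff\nabla_\xi\varphi_a\equiv0\text{ near the origin for every }a. \tag{7}$$

Let $a[x]$ be obtained from $a$ by subtracting $\nabla_u\varphi_a(u,\xi)$ from its $B$-components. Then

$$\nabla c(x)\,a[x]=Z\nabla_\xi\varphi_a(u,\xi). \tag{8}$$

Since $\nabla\varphi_{a^0}(0,0)=0$, we have $a^0[x^*]=a^0$. By continuity, $a[x]$ is strictly admissible for all $(a,x)$ near $(a^0,x^*)$.

## 3. Penalty boundedness

We work with the following assumptions.

**Assumption A1.** The sequence $\{x^k\}$ converges to a feasible point $x^*$, near which the data are twice continuously differentiable.

**Assumption A2.** For $k\ge2$, $\varepsilon_k\le\chi(\sigma_{k-1})$, where $\chi(t)/t\to0$ as $t\downarrow0$.

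**Assumption A3.** For all large $k$, $\bar y^k=y^k$.

**Assumption A4.** Every $(y,z)\in\Lambda$ such that $y$ is a limit point of $\{y^k\}$ is noncritical.

**Assumption A5.** The lower-level constraints satisfy CRSC at $x^*$.

Assumptions A1–A3 are made in [6]. Assumptions A4 and A5 follow from the hypotheses of MFCQ, uniqueness of the multiplier and SOSC made there.

Call a pair $(S,\pi)$ *complementary* if $S_i=0$ for the equalities and $\min\{-S_i,\pi_i\}=0$ for the inequalities. We use the same term for each level separately. Any two complementary pairs satisfy

$$(\pi-\hat\pi)^T(S-\hat S)=-\pi^T\hat S-\hat\pi^TS\ge0. \tag{9}$$

**Lemma 3.1.** *Let a free run satisfy A1 and A3, and put $q^k=(y^{k+1}-y^k)/\rho_k$. For large $k$, the pair $(G(x^k)-q^k,y^{k+1})$ is complementary and*

$$\sigma_k\le\max\{\eta_k,\|q^k\|\},\qquad\|q^k\|\le C\|x^k-x^*\|. \tag{10}$$

*In particular, $\sigma_k\to0$.*

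*Proof.* For large $k$ we have $q^k=(h(x^k),\max\{g(x^k),-\mu^k/\rho_k\})$. Hence

$$G(x^k)-q^k=(0,\min\{0,\,g(x^k)+\mu^k/\rho_k\}),$$

which is complementary to $y^{k+1}$. Since $\min$ is nonexpansive, $\|\min\{-g(x^k),\mu^{k+1}\}\|\le\|q^k\|$. This gives the first inequality in (10).

If $g_i(x^*)<0$, then $\mu_i^{k+1}\le(\mu_i^k+\rho_1g_i(x^*)/2)_+$ for large $k$. So $\mu_i^k$ and the corresponding component of $q^k$ eventually vanish. The other components satisfy $|q_i^k|\le|G_i(x^k)|$ and $G_i(x^*)=0$. This gives the second inequality. ∎

CRSC is used only through the next lemma. It replaces the lower-level multipliers by bounded ones while preserving approximate complementarity. Its first step quantifies a fact from [4]: under CRSC, the inequalities in $J_-$ hold as equalities on $\Omega$ near $x^*$.

**Lemma 3.2.** *Under A5, there are $\delta,\kappa>0$ with the following property. If $\|x-x^*\|\le\delta$, $R(x,z)\le\delta$ and $\nu=\nabla\underline G(x)z$, then there is $z'=(v',w')$, with $w'\ge0$, such that*

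$$\nabla\underline G(x)z'=\nu,\qquad\|z'\|\le\kappa(1+\|\nu\|),\qquad R(x,z')\le\kappa R(x,z). \tag{11}$$

*Proof.* Write $R=R(x,z)$, so that $\|\underline h(x)\|\le R$ and $\underline g_j(x)\le R$ for all $j$. The constants below do not depend on $(x,z)$.

By (7), $\varphi_{a^0}$ depends only on $u$. It vanishes at the origin together with its gradient, and $\|u\|\le\|c(x)\|$. Hence $(a^0)^Tc(x)=o(\|c(x)\|)$ as $x\to x^*$. Using $|t|=2t_+-t$, we obtain

$$\sum_{j\in J_-}a_j^0|\underline g_j(x)|\le CR-(a^0)^Tc(x)\le CR+o(\|c(x)\|).$$

Thus, if $\delta$ is small,

$$\|c(x)\|\le CR. \tag{12}$$

Next we bound $w_j$ for $j\notin J_-$. If $j\notin A$ and $\delta$ is small, then $-\underline g_j(x)>\delta$, so $w_j\le\delta$. Take $Z\xi^0\in D$ and put $d(x)=\partial_\xi X(u,\xi)\xi^0$. By (7), $\nabla c(x)^Td(x)=0$. By continuity, there is $\beta>0$ with $\nabla\underline g_j(x)^Td(x)\le-\beta$ for $j\in J_+$. Hence

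$$\nu^Td(x)\le-\beta\sum_{j\in J_+}w_j+C.$$

It follows that $w_j\le C(1+\|\nu\|)$ for all $j\notin J_-$.

The vector $\nu-\sum_{j\notin J_-}w_j\nabla\underline g_j(x)$ lies in the range of $\nabla c(x)$, which equals that of $\nabla c_B(x)$. It can therefore be written as $\nabla c(x)a$ with $\|a\|\le C(1+\|\nu\|)$. By (7) and (8), $\nabla c(x)a^0[x]=0$. The $J_-$-components of $a^0[x]$ are bounded away from zero, so $a'=a+C\|a\|a^0[x]$ is admissible for a suitable $C$.

Let $z'$ consist of $a'$ and the unchanged $w_j$, $j\notin J_-$. The first two properties in (11) hold by construction. The third follows from (12), because $|\min\{-\underline g_j(x),w_j'\}|\le|\underline g_j(x)|$. ∎

**Lemma 3.3.** *Let a free run satisfy A1 and A3–A5. Then $\Lambda\ne\emptyset$, and there are a bounded sequence $\pi^k=(y^{k+1},\tilde z^k)$ and vectors $\underline q^k$ such that, for large $k$:*

*(a) the pair $(F(x^k)-(q^k,\underline q^k),\,\pi^k)$ is complementary;*

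*(b) $\|\underline q^k\|+\|\nabla\mathcal L(x^k,\pi^k)\|\le C\eta_k$;*

*(c) $\|x^k-x^*\|+\operatorname{dist}(\pi^k,\Lambda)\le C\sigma_k$.*

*Proof.* By A3, $\{y^k\}$ is bounded. By (2), so is $\{\nabla\underline G(x^k)z^k\}$. For large $k$, apply Lemma 3.2 to $(x^k,z^k)$, obtaining $(v',w')$. Put

$$b=\min\{-\underline g(x^k),w'\},\qquad\tilde z^k=(v',w'-b),\qquad\underline q^k=(\underline h(x^k),-b).$$

Then $\{\pi^k\}$ is bounded. Since $\min\{-\underline g(x^k)-b,\,w'-b\}=0$, Lemma 3.1 gives (a). Since $\|\underline q^k\|\le\kappa\eta_k$, (b) follows from (11).

By (a), (b) and (5), $\sigma(x^k,\pi^k)\le C\sigma_k\to0$. Hence every limit point of $\{\pi^k\}$ belongs to $\Lambda$, and it is noncritical by A4. If (c) were false, the ratio of its left-hand side to $\sigma_k$ would tend to infinity along a subsequence on which $\pi^k$ converges. This contradicts (6). ∎

In [6], the difference $y^{k+1}-y^k$ is estimated by comparing both vectors with the unique multiplier. Here the two vectors may be close to different points of $\Lambda$, so we use (9) instead.

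**Lemma 3.4.** *Let a free run satisfy A1 and A3–A5. Then there are $C,\bar\rho>0$ such that, for all large $k$ with $\rho_k\ge\bar\rho$,*

$$\sigma_k\le C\Big(\varepsilon_k+\frac{\sigma_{k-1}}{\rho_k}\Big). \tag{13}$$

*Proof.* If $\|q^k\|\le\eta_k$, then $\sigma_k\le\varepsilon_k$ by (5) and (10). So we may assume

$$\eta_k\le\sigma_k\le\|q^k\|. \tag{14}$$

We first choose a multiplier for comparison. By Lemma 3.3(c) at iteration $k-1$, some element of $\Lambda$ has an upper-level part $\hat y$ with $\|\hat y-y^k\|\le C\sigma_{k-1}$. By the same result at iteration $k$, some $(y^\sharp,z^\sharp)\in\Lambda$ lies within $C\sigma_k$ of $\pi^k$.

The nonempty set $\{z\mid(\hat y,z)\in\Lambda\}$ is described by

$$\nabla\underline G(x^*)z=-\nabla f(x^*)-\nabla G(x^*)\hat y,\qquad w\ge0,\qquad w_j=0\ \ (j\notin A).$$

The vector $z^\sharp$ violates this system by at most $C\|\hat y-y^\sharp\|$. By Hoffman's lemma [10], the distance to the solution set of a consistent linear system is at most the violation times a constant that depends only on the matrix. So there is $\hat\pi=(\hat y,\hat z)\in\Lambda$ with $\|\hat z-z^\sharp\|\le C\|\hat y-y^\sharp\|$. In particular, $\hat\pi$ is bounded independently of $k$, and

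$$\|\tilde z^k-\hat z\|\le C(\sigma_{k-1}+\rho_k\|q^k\|+\sigma_k). \tag{15}$$

Now apply (9) to the pair in Lemma 3.3(a) and to $(F(x^*),\hat\pi)$. Using Taylor's formula and the identity $\nabla F(x^*)(\pi^k-\hat\pi)=\nabla\mathcal L(x^*,\pi^k)$, we get

$$\begin{aligned}(y^{k+1}-\hat y)^Tq^k+(\tilde z^k-\hat z)^T\underline q^k&\le(\pi^k-\hat\pi)^T(F(x^k)-F(x^*))\\&\le\nabla\mathcal L(x^*,\pi^k)^T(x^k-x^*)+C\|x^k-x^*\|^2\\&\le C\sigma_k^2.\end{aligned}$$

The last step uses Lemma 3.3(b,c) and $\|\nabla\mathcal L(x^*,\pi^k)\|\le\|\nabla\mathcal L(x^k,\pi^k)\|+C\|x^k-x^*\|$. Combining this estimate with (14) and (15),

$$\begin{aligned}\rho_k\|q^k\|^2&\le(y^{k+1}-\hat y)^Tq^k+(\hat y-y^k)^Tq^k\\&\le C\sigma_k^2+C\eta_k(\sigma_{k-1}+\rho_k\|q^k\|+\sigma_k)+C\sigma_{k-1}\|q^k\|\\&\le C_1\|q^k\|\,(\|q^k\|+\sigma_{k-1}+\rho_k\eta_k)\end{aligned}$$

for some constant $C_1$. If $\rho_k\ge\bar\rho=2C_1$, it follows that $\|q^k\|\le2C_1(\eta_k+\sigma_{k-1}/\rho_k)$. By (5) and (14), this proves (13). ∎

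**Theorem 3.1.** *Let a run satisfy A1–A5. Then $\{\rho_k\}$ is bounded. Moreover, there is $(y^*,z^*)\in\Lambda$ such that*

$$\sigma_k+\|x^k-x^*\|+\|y^k-y^*\|=O(r^k).$$

*Proof.* Suppose that $\rho_k\to\infty$. By Lemma 3.1, A2 and (13), $\sigma_k/\sigma_{k-1}\to0$. Then (4) holds for all large $k$, so $\rho_k$ is eventually constant, a contradiction.

Thus $\{\rho_k\}$ is bounded, (4) holds for all large $k$, and $\sigma_k=O(r^k)$. By Lemma 3.3(c) and (10), both $\|x^k-x^*\|$ and $\|y^{k+1}-y^k\|=\rho_k\|q^k\|$ are $O(r^k)$. So $y^k$ converges at this rate, and any limit point of $\{\pi^k\}$ serves as $(y^*,z^*)$. ∎

The proof is unchanged if Step 4 uses any $\rho_{k+1}\ge\gamma\rho_k$ when (4) fails. If $\Omega$ is a box, as in Algencan, A5 holds automatically.

Without A4 and A5 there is still an upper bound, with which the results of the next section should be compared.

**Proposition 3.1.** *Every run that satisfies A1–A3 has $\rho_{k+1}\le C/\min_{j\le k}\sigma_j$ for all $k$.*

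*Proof.* By Lemma 3.1 and A2, $\eta_j\le r\sigma_{j-1}$ for large $j$. If (4) fails at such an iteration, then $\sigma_j>\eta_j$, and (10) gives $\sigma_j\le\|q^j\|\le\operatorname{diam}(Y)/\rho_j$. Hence $\rho_{j+1}\le\gamma\operatorname{diam}(Y)/\sigma_j$. The parameter changes only when (4) fails, and the finitely many initial iterations are absorbed in $C$. ∎

## 4. Lower bounds for the penalty parameters

In this section, the lower-level constraints and $x^*\in\Omega$ are given, and we construct $f$ and $h$, with $p=0$. The parameters $r,\gamma,\rho_1$ and $\lambda_{\min}\le0<\lambda_{\max}$ are arbitrary. All runs start from $\bar\lambda^1=0$.

**Assumption B.** The functions $\underline h,\underline g$ are real analytic near $x^*$, and CRSC fails at $x^*$.

The main step is geometric. Failure of CRSC produces a curve along which the constraints $c$ are satisfied up to second-order terms, while a combination of their gradients stays uniformly non-orthogonal to the curve. The stopping criterion accepts this combination as a normal vector, although it can balance a gradient that points along the curve.

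**Lemma 4.1.** *Under Assumption B, there are $\bar t,C_0>0$, a sign $\tau\in\{-1,1\}$, an analytic curve $x(t)$ with $x(0)=x^*$ and $x'(0)=d\in D$, and a $C^\infty$ map $H:\mathbb R^n\to\mathbb R^n$ such that:*

*(a) $x^*$ is the only zero of $H$, and $\nabla H(x^*)$ is nonsingular;*

*(b) $H(x(t))=te_1$ and $\tau\nabla H_1(x(t))\in K_0(x(t))$ for $0<t\le\bar t$;*

*(c) for $0<t\le\bar t$, every element of $K_0(x(t))$ can be written as $\nabla\underline G(x(t))z$ with $R(x(t),z)\le C_0t^2$.*

*Proof.* The functions $X$ and $\varphi_a$ are analytic near the origin. By (7), the vectors $a$ for which $\nabla_\xi\varphi_a\equiv0$ near the origin form a proper subspace. Choose $a$ outside this subspace and so close to $a^0$ that $a[x]$ is admissible for $x$ near $x^*$. By (8),

$$Z\nabla_\xi\varphi_a(u,\xi)\in K_0(X(u,\xi))\quad\text{for }(u,\xi)\text{ near the origin}. \tag{16}$$

*The curve.* The power series of $\varphi_a(u,\xi)-\varphi_a(u,0)$ is not zero, and each of its monomials $u^\alpha\xi^\beta$ has $|\beta|\ge1$. Give such a monomial the weight $2|\alpha|+|\beta|$. Let $\ell$ be the least weight that occurs, and let $P(u,\xi)$ be the sum of the terms of weight $\ell$.

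The polynomial $\xi^T\nabla_\xi P$ is obtained by multiplying each term of $P$ by $|\beta|$, so it is not zero. By Lemma 2.1, the set $\{(u,\xi)\mid Z\xi\in D\}$ is nonempty, and it is open. Therefore, it contains a point $(u^0,\xi^0)$ with

$$(\xi^0)^T\nabla_\xi P(u^0,\xi^0)\ne0. \tag{17}$$

Replacing this point by $(s^2u^0,s\xi^0)$ for a suitable $s>0$, we may assume $\|\xi^0\|_2=1$. Let $\tau$ be the sign of the number in (17), and define

$$d=Z\xi^0,\qquad x(t)=X(t^2u^0,t\xi^0),\qquad\nu(t)=t^{1-\ell}Z\nabla_\xi\varphi_a(t^2u^0,t\xi^0).$$

Then $\|d\|_2=1$, $x'(0)=d$ and $d^T(x(t)-x^*)=t$.

By the choice of $\ell$, the function $\nu$ extends analytically to $t=0$, with $\nu(0)=Z\nabla_\xi P(u^0,\xi^0)$. So $\nu(0)^Tx'(0)$ is the number in (17), and

$$\bar\nu(t)=\frac{\nu(t)}{\nu(t)^Tx'(t)}$$

is analytic near $0$. By (16),

$$\bar\nu(t)^Tx'(t)=1\quad\text{and}\quad\tau\bar\nu(t)\in K_0(x(t))\quad\text{for small }t>0. \tag{18}$$

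Since $d\in D$, there are $\bar t,C_0>0$ such that, for $0<t\le\bar t$, (18) holds, $\|c(x(t))\|\le C_0t^2$, and $\underline g_j(x(t))<0$ for all $j\notin J_-$. Hence every $z$ with $w\ge0$ and $w_j=0$ for $j\notin J_-$ satisfies $R(x(t),z)\le C_0t^2$. This proves (c).

*The map $H$.* Let the columns of $Q$ be an orthonormal basis of $d^\perp$, and put

$$b(t)=Q^T(x(t)-x^*),\qquad\omega(t)=Q^T\bar\nu(t).$$

Reducing $\bar t$ if necessary, extend $b$ and $\omega$ from a neighbourhood of $[0,\bar t]$ to $C^\infty$ functions on $\mathbb R$. Define

$$\theta(x)=d^T(x-x^*),\qquad\Theta(x)=Q^T(x-x^*)-b(\theta(x)),$$

$$H(x)=\big(\theta(x)+\omega(\theta(x))^T\Theta(x),\ \Theta(x)\big).$$

If $H(x)=0$, then $\Theta(x)=0$ and $\theta(x)=0$, so $x=x^*$. The same argument applied to the linearization of $H$ at $x^*$ shows that $\nabla H(x^*)$ is nonsingular. This proves (a).

On the curve we have $\theta=t$ and $\Theta=0$. Hence $H(x(t))=te_1$ and

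$$\nabla H_1(x(t))=\big(1-b'(t)^T\omega(t)\big)d+Q\omega(t).$$

Since $x'(t)=d+Qb'(t)$, the first relation in (18) gives $d^T\bar\nu(t)=1-b'(t)^T\omega(t)$. Thus $\nabla H_1(x(t))=\bar\nu(t)$, and (b) follows from the second relation. ∎

The next theorem says that, without CRSC, the residuals can be prescribed almost at will.

**Theorem 4.1.** *Under Assumption B, there are $C^\infty$ functions $f,h$ and a number $\bar s\in(0,1]$ with the following properties.*

*(a) The point $x^*$ is the unique solution of (1). It is a KKT point, the gradients $\nabla h_i(x^*)$ are linearly independent, and SOSC holds at every multiplier.*

*(b) Let $\rho_k\ge\rho_1$ and $\bar s\ge s_1\ge s_2\ge\dots>0$ satisfy*

$$\sum_{k=1}^\infty\rho_ks_k\le\min\{1,\lambda_{\max}\}. \tag{19}$$

*Then there is a free run with these penalty parameters that satisfies A1–A4 with $\chi(t)=t^2$ and has $\sigma_k=\|h(x^k)\|=s_k$ for all $k$. Its $k$th iterate depends only on $\rho_j,s_j$ for $j\le k$.*

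*Proof.* With the objects of Lemma 4.1, define

$$h=\sqrt{C_0}\,H,\qquad f=-\tau h_1,\qquad\bar s=\min\{1,\sqrt{C_0}\,\bar t\}.$$

The only feasible point is $x^*$, and $\lambda=\tau e_1$, $z=0$ is a multiplier. Since $\nabla h(x^*)$ is nonsingular, the critical cone is $\{0\}$. This proves (a), and hence A4.

Let $x^k=x(s_k/\sqrt{C_0})$, so that $h(x^k)=s_ke_1$. By induction and (19), the safeguards never act and

$$\lambda^{k+1}=\alpha_ke_1,\qquad\alpha_k=\sum_{j\le k}\rho_js_j\in[0,1].$$

Consequently,

$$\nabla f(x^k)+\nabla h(x^k)\lambda^{k+1}=-(1-\tau\alpha_k)\,\tau\nabla h_1(x^k)\in-K_0(x^k).$$

By Lemma 4.1(c), there is $z^k$ for which the left-hand side of (2) is zero and $R(x^k,z^k)\le s_k^2$. So Step 1 is satisfied with $\varepsilon_k=s_k^2$. Since $s_k\le1$, we have $\sigma_k=s_k$, and therefore $\varepsilon_k\le\sigma_{k-1}^2$. Finally, (19) gives $s_k\to0$, so $x^k\to x^*$. ∎

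**Theorem 4.2.** *Under Assumption B, the problem of Theorem 4.1 admits a run of Algorithm 2.1 that satisfies A1–A4 with $\chi(t)=t^2$ and in which (4) fails at every even iteration. The residuals are nonincreasing and, for some $c_1>0$,*

$$\rho_k\ge\frac{c_1}{\sigma_k\log^2(1/\sigma_k)}\quad\text{for all }k. \tag{20}$$

*Proof.* Choose $\beta>0$ such that

$$\beta\le\rho_1\min\{\bar s,1/\gamma\},\qquad2(1+\gamma)\beta\le\min\{1,\lambda_{\max}\}. \tag{21}$$

Define recursively

$$s_{2j-1}=s_{2j}=\frac{\beta}{j^2\rho_{2j-1}},\qquad j=1,2,\dots,$$

where the penalty parameters are obtained from Step 4 with $s_k$ in place of $\sigma_k$. The sequence $\{s_k\}$ is nonincreasing and $s_1\le\bar s$. Since $\rho_{2j}\le\gamma\rho_{2j-1}$, we have $\sum_k\rho_ks_k\le(1+\gamma)\beta\sum_jj^{-2}$, so (19) holds. The free run given by Theorem 4.1 has $\sigma_k=s_k$. It is therefore a run of Algorithm 2.1.

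Since $\sigma_{2j}=\sigma_{2j-1}>0$, the test (4) fails at every even iteration. Hence $\rho_{2j-1}\ge\gamma^{j-1}\rho_1$. For $k\in\{2j-1,2j\}$, (21) then gives $\sigma_k\le\gamma^{-j}$, and so

$$\rho_k\sigma_k\ge\frac\beta{j^2}\ge\frac{\beta\log^2\gamma}{\log^2(1/\sigma_k)}.\qquad∎$$

By Proposition 3.1, (20) is optimal up to the logarithmic factor. Since $\sigma_k=\|h(x^k)\|$ along this run, the original test of [1], which monitors feasibility, takes the same decisions as (4).

Theorems 3.1 and 4.2 together give the characterization announced in the title.

**Corollary 4.1.** *Let $\underline h,\underline g$ be real analytic near $x^*\in\Omega$. The following statements are equivalent.*

*(a) The lower-level constraints satisfy CRSC at $x^*$.*

*(b) For all twice continuously differentiable $f,h,g$ such that $x^*$ is a KKT point of (1) with SOSC at every multiplier, every run that converges to $x^*$ and satisfies A2 and A3 has bounded penalty parameters.*

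*The equivalence remains true if (b) is restricted to $\chi(t)=t^2$.*

Changing Step 4 does not remove the obstruction.

**Corollary 4.2.** *Let Assumption B hold, and replace Step 4 by any rule that computes $\rho_{k+1}\ge\rho_1$ from the first $k$ iterations. For the problem of Theorem 4.1, there is a free run that follows this rule, satisfies A1–A4 with $\chi(t)=t^2$, and has*

$$\sigma_k\max_{j\le k}\rho_j=\beta/k^2\quad\text{for all }k,$$

*where $\beta>0$ is constant. Thus either the penalty parameters are unbounded or the residuals converge sublinearly.*

*Proof.* Take $\beta$ as in (21). Once the rule has produced $\rho_k$, choose $s_k=\beta/(k^2\max_{j\le k}\rho_j)$ and construct the $k$th iterate as in Theorem 4.1(b). The hypotheses of that statement hold by (21). ∎

One might hope to avoid divergence by using tolerances much smaller than $\sigma_{k-1}^2$. We show that this fails within the class of systems that satisfy CCP, which is the class in which limits of approximate KKT points are always KKT points.

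**Theorem 4.3.** *Let Assumption B hold, and let the lower-level constraints satisfy CCP at $x^*$. Let $\chi$ be nondecreasing and positive on $(0,\infty)$, with $\chi(t)/t\to0$ as $t\downarrow0$. Then there is a problem in the variables $(x,\zeta)$, with lower-level set $\Omega\times[-1,1]$ and $C^\infty$ functions $f,h$, such that $(x^*,0)$ is a KKT point with SOSC at every multiplier. It admits a run that converges to $(x^*,0)$, satisfies A1–A4 with this $\chi$, and has $\rho_k\to\infty$.*

*Proof.* By Lemma 4.1(b) and CCP, $\tau\nabla H_1(x^*)\in K(x^*)$. The vector $d$ lies in the polar of $K(x^*)$, and $\nabla H(x^*)^Td=e_1$. Therefore $\tau=-1$. Define

$$f(x,\zeta)=(1-\zeta)H_1(x),\qquad h(x,\zeta)=(\zeta,H_2(x),\dots,H_n(x)).$$

Since $-\nabla H_1(x^*)\in K(x^*)$, the point $(x^*,0)$ is a KKT point with $\lambda=0$.

By the linearized upper-level constraints, a critical direction has the form $(\alpha d,0)$. The condition on $\nabla f$ gives $\alpha\le0$. The linearized lower-level constraints place $\alpha d$ in the polar of $K(x^*)$, which gives $\alpha\ge0$. So the critical cone is $\{0\}$, and SOSC holds at every multiplier.

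Let $t_0=0$ and $0<t_k\le\min\{\bar t,\lambda_{\max},\rho_1\}$ for $k\ge1$. Put

$$x^k=x(t_k),\qquad\zeta_k=(t_k-t_{k-1})/\rho_k\in[-1,1].$$

Then $\lambda^{k+1}=t_ke_1$ and the safeguards never act. Give zero multipliers to the bounds on $\zeta$. The derivative of the Lagrangian with respect to $\zeta$ is $-H_1(x^k)+t_k=0$. Also, $\nabla_xf=(1-\zeta_k)\nabla H_1(x^k)\in-K_0(x^k)$. By Lemma 4.1(c), we can choose $z^k$ so that

$$\eta_k\le C_0t_k^2,\qquad\sigma_k=\max\{|\zeta_k|,\eta_k\}. \tag{22}$$

It remains to choose the $t_k$. Take positive numbers $s_0,s_1,\dots$ such that $s_0\le\min\{\bar t,\lambda_{\max},\rho_1\}$ and, for all $j\ge0$,

$$4C_0\gamma^{2j+1}\rho_1s_j\le1,\qquad s_{j+1}\le s_j/4,\qquad C_0s_{j+1}^2\le\chi(C_0s_j^2).$$

Set $t_1=s_0$ and $\varepsilon_1=C_0s_0^2$. For $j\ge1$, set

$$t_{2j}=s_j,\qquad t_{2j+1}=s_j-\rho_{2j+1}C_0s_j^2,\qquad\varepsilon_{2j}=\varepsilon_{2j+1}=C_0s_j^2.$$

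Since $\rho_k\le\gamma^{k-1}\rho_1$, we have $3s_j/4\le t_{2j+1}\le s_j$ for all $j\ge0$. By (22), Step 1 is satisfied, and

$$\sigma_1\ge C_0s_0^2,\qquad\sigma_{2j+1}=C_0s_j^2\ \ (j\ge1),\qquad\sigma_{2j+2}\ge\frac{s_j}{2\rho_{2j+2}}\ge2C_0s_j^2\ \ (j\ge0).$$

Thus $\sigma_{2j+1}$ and $\sigma_{2j+2}$ are at least $C_0s_j^2$, while $\varepsilon_{2j+2}=\varepsilon_{2j+3}\le\chi(C_0s_j^2)$. Since $\chi$ is nondecreasing, A2 holds. The iterates converge to $(x^*,0)$ because $t_k\to0$. Finally, $\sigma_{2j+2}\ge2\sigma_{2j+1}$ for all $j\ge1$, so (4) fails infinitely often. ∎

## 5. Examples and scope of the hypotheses

In all the examples, $x^*=0$.

### 5.1 Constraint qualifications that do not suffice

Consider the following system, of the type used in [4] to separate CRSC from weaker conditions:

$$\underline g(x)=(x_1^3-x_2,\ \ x_1^3+x_2,\ \ x_1). \tag{23}$$

Here $K(x)\subseteq K(0)=\mathbb R_+\times\mathbb R$ for all $x$, so CCP holds. The error bound $\operatorname{dist}(x,\Omega)\le\|\underline g(x)_+\|$ also holds. On the other hand, $J_-=\{1,2\}$, and the rank of the first two gradients changes from one to two when $x_1\ne0$. Hence Theorems 4.1–4.3 apply.

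For (23), linear data already produce the runs of Theorem 4.1(b). Take $f(x)=h(x)=-x_1$ and

$$x^k=(-s_k,0),\qquad w_1^k=w_2^k=\frac{1+\lambda^{k+1}}{6s_k^2},\qquad w_3^k=0.$$

The critical cone is $\{0\}$, the iterates belong to $\Omega$, and the left-hand side of (2) vanishes. The only inexactness is a complementarity error of at most $s_k^3$.

The system $\underline g(x)=(x_2-x_1^2,\,-x_2-x_1^2)$ is quasinormal, because its two constraints are never violated together. It violates CRSC, so quasinormality does not suffice either.

### 5.2 Analyticity cannot be omitted from Corollary 4.1

Replace $x_1^3$ by $(x_1)_+^3$ in (23). The constraints are twice continuously differentiable, and CRSC still fails. Given $w\ge0$, put $\alpha=\min\{w_1,w_2\}$ and

$$w'=\big(w_1-\alpha,\ \ w_2-\alpha,\ \ w_3+6\alpha(x_1)_+^2\big).$$

Then $\nabla\underline g(x)w'=\nabla\underline g(x)w$ and $\|w'\|\le\|\nabla\underline g(x)w\|$. Since $\underline g_1+\underline g_2\ge0$, both $|\underline g_1(x)|$ and $|\underline g_2(x)|$ are at most $R(x,w)$. Moreover, $\min\{-x_1,w_3'\}=\min\{-x_1,w_3\}$. So (11) holds with $\kappa=1$, and the conclusion of Theorem 3.1 is valid for this system under A1–A4.

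### 5.3 Second-order sufficiency at one multiplier is not enough

Let $f(x)=x^3-x^2$, $h(x)=x^2$ and $\Omega=[0,1]$. Every $\lambda$ is a multiplier, SOSC holds for $\lambda>1$, and $\lambda=1$ is critical. Start from $\lambda^1=0$ with $\lambda_{\max}\ge1$, and solve the subproblems globally and exactly. With $\ell_k=1-\lambda^k$, the iterates satisfy

$$\ell_{k+1}=\tfrac32x^k>0,\qquad\ell_k-\ell_{k+1}=\rho_k\sigma_k,\qquad\sigma_k=\tfrac49\ell_{k+1}^2.$$

Hence $\ell_k\to0$, and A1–A3 and A5 hold. If $\{\rho_k\}$ were bounded, then $\ell_k/\ell_{k+1}\to1$, and (4) would fail for all large $k$. So $\rho_k\to\infty$.

### 5.4 The role of the lower-level tolerance

The runs of Section 4 use large lower-level multipliers and a nonzero residual in (3). An inner solver that guarantees more than Step 1 requires can work under weaker hypotheses.

**Proposition 5.1.** *Theorem 3.1 remains true if A5 is replaced by either of the following conditions:*

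*(a) the sequence $\{z^k\}$ is bounded;*

*(b) $R(x^k,z^k)=0$ for all large $k$, and $\operatorname{dist}(x,\Omega)\le C(\|\underline h(x)\|+\|\underline g(x)_+\|)$ for $x$ near $x^*$.*

*Proof.* Assumption A5 was used only to obtain (11) at the pairs $(x^k,z^k)$. In case (a), take $z'=z^k$.

Case (b) follows from a well-known bound on multipliers, whose proof we recall. Let $x$ be near $x^*$, $R(x,z)=0$ and $\nu=\nabla\underline G(x)z$. Then $\nu^T(x'-x)\le o(\|x'-x\|)$ for $x'\in\Omega$. Given $d\in\mathbb R^n$, take $x'$ to be a nearest point of $\Omega$ to $x+td$ and let $t\downarrow0$. The error bound gives

$$\nu^Td\le C\|\nu\|\Big(\sum_i|\nabla\underline h_i(x)^Td|+\sum_{j:\ \underline g_j(x)=0}(\nabla\underline g_j(x)^Td)_+\Big).$$

The right-hand side is the support function of the compact convex set

$$\{\nabla\underline G(x)z'\mid R(x,z')=0,\ \|z'\|\le C\|\nu\|\}.$$

Hence $\nu$ belongs to this set, which proves (11). ∎

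## 6. Final remarks

Under the algorithmic assumptions of [6] and second-order sufficiency at every multiplier, the two levels of constraints play different roles. Degeneracy of the penalized constraints does not make the penalty parameters diverge. This is consistent with the experiments of [6], in which $\Omega$ was a box. For analytic lower-level constraints there are only two worst-case behaviours. Either CRSC holds and the penalty parameters are bounded, or it fails and they can grow almost as fast as the reciprocal of the residual. When a lower-level system may violate CRSC, the guarantee can be restored by penalizing enough of its constraints that the remaining ones satisfy it.

Two questions are not settled here. The first is the exact condition for lower-level constraints that are only twice continuously differentiable; by Section 5.2, it is strictly weaker than CRSC. The second is the exact condition for inner solvers that satisfy (3) with zero residual; by Proposition 5.1, it is implied by the error bound condition.
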